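# AuditCert: A Tight Minimax Trade-off between Communication and Provable Security in Federated Learning with Noisy Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Ensemble defenses such as FLCert certify that a prediction of a federated model survives every coalition of $m$ malicious clients. We ask how large $m$ can be, over all protocols, at a given communication cost. We answer this up to constant factors, in the worst case over model classes of VC dimension $d$ and in the limit of many clients. Each client holds $s$ i.i.d. examples from a known input distribution. Labels are flipped with known probability $(1-\gamma)/2\ge 1/4$, and $200\gamma^2s\le d$. The required certified accuracy is a constant of at least 99%, and cost is measured in attack-free runs. If clients reveal $B$ nats each on average, the largest fraction of malicious clients that can be tolerated deterministically is

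$$\Theta\Big(\frac{\gamma\sqrt s}{d}\,\min\big\{\sqrt B,\ \ln(e+B),\ \sqrt s,\ \sqrt d\big\}\Big).$$

Thus, after the first bit, security grows only logarithmically with communication. The impossibility holds for any number of rounds. The bound is attained by *AuditCert*, a three-round protocol that collects all the data only when an audit fails. If instead the coalition is fixed before the randomness is drawn, one bit per client attains the value for $B=\infty$. For $\gamma=1/2$ and $s=\lfloor d/50\rfloor$, tolerating a small constant fraction therefore costs one bit per client with a probabilistic guarantee, and $\exp(\Theta(\sqrt d))$ bits with a deterministic one.

## I. Introduction

In federated learning (FL) [3], clients train a shared model by exchanging messages with a server, so that they need not hand over their data. Some clients may be malicious, and they may choose their messages to make the model misclassify a particular test input [4].

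Cao, Zhang, Jia and Gong [1], extending [2], proposed FLCert against such attacks. It trains one model per group of clients and predicts by majority vote. FLCert-P samples the groups and gives a probabilistic guarantee. FLCert-D partitions the clients and gives a deterministic one. The authors compare the variants at equal client cost and measure a trade-off between communication and security. Their tightness theorem concerns the certificate of their own ensemble. It does not say what another protocol could certify at the same cost, or whether determinism has an inherent price.

**Our work:** We answer both questions for learning a VC class under random label noise, with known input distribution and noise rate. We consider $\gamma\le1/2$ and $200\gamma^2s\le d$, so one client has too little data to learn alone. The protocol may be arbitrary. Its cost $B$ is the average information that an attack-free run reveals about a client's data. This is at most the number of bits that the client sends.

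**Theory:** Our main result, Theorem 4, determines the tolerable fraction of malicious clients as the number of clients grows. The table gives its order for the worst class of VC dimension $d$, at a fixed certified accuracy of at least 99%.

| Guarantee | Cost per client | Tolerable fraction |
|---|---|---|
| Deterministic | $B\le 1$ | $\frac{\gamma\sqrt s}{d}\sqrt B$ |
| Deterministic | $B\ge 1$ | $\frac{\gamma\sqrt s}{d}\min\{\ln(e+B),\sqrt s,\sqrt d\}$ |
| Probabilistic | any $B>0$ | $\frac{\gamma\sqrt s}{d}\min\{\sqrt s,\sqrt d\}$ |

The hard classes are sparse disjunctions whose number of features grows with $B$. The attack makes the entire transcript distributed exactly as an attack-free run for a different target model. No detection rule can notice it.

**Algorithm:** AuditCert obtains a candidate model from a few clients and then asks all clients to audit it. The audit is designed together with an ensemble built around the candidate. With $e^{O(t)}$ bits it is $\Omega(t)$ times as sensitive as our one-bit audit, until it reaches the sensitivity that the raw data guarantee.

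Under the assumptions above, our contributions are as follows:

- We give a protocol that attains the deterministic rates in the table for every VC class, given enough clients.
- We prove that these rates are minimax optimal, for any number of clients and rounds.
- We prove an exponential gap between the per-client costs of deterministic and probabilistic guarantees.

The proofs are in the Appendix.

## II. Related Work

### A. Federated Learning (FL)

We first fix the model. A *task* consists of a distribution $\mu$ with finite support $\mathcal X$ and a class $H\subseteq\{\pm1\}^{\mathcal X}$. For an unknown target $h\in H$, each of $n$ clients independently receives a dataset $D_i$ of $s$ i.i.d. examples $(x,y)$. Here $x\sim\mu$ and $y=h(x)\xi$, where $\xi\in\{\pm1\}$ is independent noise of mean $\gamma\in(0,1/2]$. We write $P_h$ for the law of one dataset. The protocol may depend on $H,\mu,\gamma,s$ and $n$.

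A *protocol* starts with a finitely valued public random seed and has a bounded number of turns. In each turn, the transcript so far selects a client. That client sends a message from a finite prefix-free set, computed from its dataset, its independent private coins and the transcript. The final transcript $V$ includes the seed and determines a classifier $F$. Finite-precision FedAvg, robust aggregation and FLCert all have this form.

The *leakage* of a protocol is

$$\max_{h\in H}\ \frac1n\sum_{i=1}^n \mathsf I(D_i;V),$$

where the mutual information is in nats and is computed in an attack-free run with target $h$. By the chain rule, sending $B$ bits per client on average gives leakage at most $B$.

Communication lower bounds for learning without attackers appear in [13], [14]. Our hard tasks use Shamir's idea of hiding one relevant feature among many [13]. Without attackers, this cost can be spread over more clients. Our bounds persist however many clients there are.

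### B. Poisoning Attacks to FL

Mahloujifar, Mahmoody and Mohammed [15] attack arbitrary multi-party learning protocols by amplifying an existing failure probability. Cheu, Smith and Ullman [11] showed that local privacy makes manipulation more effective.

The closest work to our impossibility result is by Acharya, Sun and Zhang [12]. They couple message distributions to prove that communication constraints amplify manipulation. They treat non-interactive estimation and testing of discrete distributions, with one sample per user.

Our attack uses sequential maximal couplings, in the tradition of Marton [16] and Etesami, Mahloujifar and Mahmoody [17]. Hiding from the transcript which parties are corrupted is an idea of Haitner and Karidi-Heller [18]; see also [19]. We bound the probability of corrupting a client by the information that it leaks.

### C. Defenses against Poisoning Attacks to FL

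Certified ensembles include [1], [2], [5], [6], and CARVY-FL [7] improves the grouping for heterogeneous clients. Hanneke et al. [8] and Chornomaz et al. [9] determined optimal error rates under targeted poisoning in centralized learning, the latter up to logarithmic factors. These works do not give optimal rates under a communication budget.

We borrow several tools. Exponential weights over a cover are used in [9], [10], and Gaussian smoothing in [20]. We also use Maurey's sampling argument [22], minimum-distance estimation [23], and a cheap normal mode with an expensive fallback, as in [25].

## III. Proposed AuditCert

### A. Overview

Fix $\varepsilon\in(0,0.01]$, a budget $B>0$, and a task of VC dimension at most $d$ with $200\gamma^2s\le d$. Put

$$G(B)=\min\{\sqrt B,\ \ln(e+B),\ \sqrt s,\ \sqrt d\},\qquad \delta=c_\varepsilon\frac{\gamma\sqrt s}{d}G(B),$$

where $c_\varepsilon>0$ is the constant in Lemma 3.

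For each candidate $w\in H$ we define below an ensemble classifier $F_w$ and an audit. An *audit record* is a client's public audit seed together with its reply. Let $W_wP$ be the law of the record when the dataset has law $P$. We write $\mathrm{TV}$ for total variation distance.

**Algorithm 1 (AuditCert).**

1. *Guess.* The first $\lceil\sqrt n\rceil$ clients upload their datasets. The server selects the $w\in H$ for which $P_w$ is closest in TV to their empirical law.
2. *Audit.* Every client audits $w$ with an independent seed. If the empirical law of the records is within $\delta/4$ of $W_wP_w$, the server outputs $F_w$.
3. *Fallback.* Otherwise all clients upload their datasets. The server selects $w$ again by the rule of step 1 and outputs $F_w$.

The attacker may control the whole first step. Security rests on the other two.

### B. Ensemble Global Model

Inner products and norms of functions on $\mathcal X$ are taken with respect to $\mu$, and $\|\cdot\|$ is the $L_2$ norm.

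By Haussler's theorem [21], for every $a\in(0,1)$ there is a subset of $H$ of size at most $e(d+1)(2e/a)^d$ that approximates each $h\in H$ with disagreement probability at most $a$. Let $\mathcal G$ be such a subset for $a=\varepsilon/16$. Set $\beta=Kd$, where $K\ge1$ depends only on $\varepsilon$ and is large enough that $\ln|\mathcal G|\le(\varepsilon/32)^2\beta$.

Let $\Gamma$ be a standard Gaussian vector in $L_2(\mu)$. For $u:\mathcal X\to\mathbb R$, define distributions on $\mathcal G$ and a vote by

$$\pi_{u,\Gamma}(g)\propto\exp\big(\beta\langle g,u\rangle+\sqrt\beta\langle g,\Gamma\rangle\big),\qquad \pi_u=\mathbb E_\Gamma\,\pi_{u,\Gamma},\qquad \varphi_x(u)=\sum_{g\in\mathcal G}\pi_u(g)g(x).$$

The ensemble global model is the weighted majority $F_w(x)=\operatorname{sign}\varphi_x(w)$, with ties resolved as $+1$.

### C. Auditing a Candidate

The audit has two parts.

**Accuracy bit:** The client reports whether more than $\lfloor(s-1)(1+\gamma)/2\rfloor$ of its labels agree with $w$. This exposes candidates that are far from the target.

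**Phase sketch:** A nearby candidate can still change the vote on an input. To expose it, the client evaluates random members of the ensemble. For a parameter $t\ge1$, set

$$A=2e^{2t},\quad J=\lceil(8tA)^2\rceil,\quad L=\frac{64\beta\sqrt s}{t},\quad \omega=\frac{\beta A}{LJ},\quad \kappa=\lceil4\sqrt J\rceil .$$

For $f:\mathcal X\to\mathbb R$, define

$$e_f(D)=\exp\Big(\mathrm i\sum_{(x,y)\in D}f(x)\big(y-\gamma w(x)\big)\Big).$$

The seed consists of $g_1,\dots,g_J$ drawn independently from $\pi_w$. The client sends independent random $\kappa$-th roots of unity $Z_1,\dots,Z_J$ with

$$\mathbb E[Z_l\mid D,g_l]=\cos(\pi/\kappa)\,e_{\omega g_l}(D).$$

This is possible because the convex hull of the roots contains the disc of radius $\cos(\pi/\kappa)$.

The two parts take at most $e^{C_0t}$ bits, for an absolute constant $C_0$. If $B\ge2e^{C_0}$, we use both, with

$$t=\min\{\ln(B/2)/C_0,\ \sqrt s,\ \sqrt d\}.$$

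Otherwise the client sends only the accuracy bit, flipped with probability $(1-\lambda)/2$, where $\lambda=\min\{1,\sqrt{B/2}\}$.

## IV. Security Analysis

### A. Certified Security Level

Fix the target, the datasets, the seed and all private coins. A coalition *breaks* $x$ if some choice of its messages leads to $F(x)\ne h(x)$ while the other clients follow the protocol. For a test input $x\sim\mu$, define

$$\mathrm{CA}^{D}@m=\Pr\big[\text{no coalition of at most $m$ clients breaks }x\big],$$

$$\mathrm{CA}^{P}@m=\mathbb E_x\min_{|\mathcal K|\le m}\Pr\big[\mathcal K\text{ does not break }x\mid x\big].$$

The first is the *deterministic* certified accuracy. It is the probability that $x$ receives its noise-free label and has certified security level at least $m$ in the sense of [1]. It bounds what any sound certificate of the FLCert-D kind can achieve.

The second is the *probabilistic* certified accuracy. Here the coalition is chosen independently of the randomness, as when the sampled groups of FLCert-P stand in for the full ensemble. Clearly $\mathrm{CA}^D@m\le\mathrm{CA}^P@m$.

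### B. Deriving the Certified Security Level

**Theorem 1.** *Let $\varepsilon\in(0,0.01]$, $\gamma\le1/2$, $200\gamma^2s\le d$ and $B>0$. For every task of VC dimension at most $d$ and all sufficiently large $n$, AuditCert has leakage at most $B$ and satisfies*

$$\mathrm{CA}^D@\lfloor\delta n/4\rfloor\ge1-\varepsilon$$

*for every target. If $B\ge2$, it sends at most $B$ bits per client on average in attack-free runs.*

### C. Tightness

The next theorem applies to every protocol and every $n$.

**Theorem 2.** *Let $\gamma\le1/2$, and suppose that a protocol has $\mathrm{CA}^D@m\ge0.99$ for every target. The following hold with an absolute constant $C$.*

*(a) Suppose that $H$ shatters $d$ points, $\mu$ is uniform on them, $200\gamma^2s\le d$, and the leakage is at most $B$. Then*

$$m\le Cn\,\frac{\gamma\sqrt{sB}}{d}.$$

*(b) Let $r\ge2$ and $M\ge2r$. Suppose that $H$ consists of the monotone disjunctions of at most $r$ of $M$ binary features, each feature is independently active with probability $1/r$, and the leakage is at most $B$. Then*

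$$m\le Cn\,\frac{\gamma\sqrt s}{r}\Big(1+e^{32\gamma^2s/r}\sqrt{\frac{rB}{M}}\Big).$$

*(c) Suppose that $H$ consists of the $2^d$ coordinate functions on the uniform cube $\{\pm1\}^{2^d}$, that $200\gamma^2s\le d$, and that each client sends at most $B$ bits in every run. Then*

$$m\le Cn\sqrt B\,2^{-d/4}.$$

Part (a) constrains every class of VC dimension $d$, under a suitable input distribution.

Part (b) produces the logarithm. The attacker erases one feature from the target disjunction. To notice this, the server must either detect a small loss of overall accuracy or check the many features that are absent from the apparent model. The cost of checking them is polynomial in $M$, whereas the VC dimension grows only as $\log M$.

Part (c) explains the fallback. The rate in Theorem 1 is unattainable in general if the budget must hold in every run.

### D. Probabilistic Guarantees

**Theorem 3.** *Let $\varepsilon\in(0,0.01]$, $\gamma\le1/2$ and $200\gamma^2s\le d$. Put $\eta_0=\frac{\gamma\sqrt s}{d}\min\{\sqrt s,\sqrt d\}$.*

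*(a) For every task of VC dimension at most $d$, every $B>0$ and all sufficiently large $n$, some one-round protocol has $\mathrm{CA}^P@\lfloor c_\varepsilon\eta_0n/4\rfloor\ge1-\varepsilon$ for every target. Its leakage is at most $B$, and no client ever sends more than one bit.*

*(b) For the task of Theorem 2(a), every protocol with $\mathrm{CA}^P@m\ge0.99$ for every target has $m\le5\eta_0n$, whatever its cost.*

## V. Communication Cost Analysis

Call a fraction $\eta$ *deterministically achievable* for a task at cost $B$ if, for all large $n$, some protocol with leakage at most $B$ has $\mathrm{CA}^D@\lfloor\eta n\rfloor\ge1-\varepsilon$ for every target. Let $\eta_D(B)$ be the supremum of the fractions achievable for every task of VC dimension at most $d$. Define $\eta_P(B)$ in the same way from $\mathrm{CA}^P$.

**Theorem 4 (main result).** *Fix $\varepsilon\in(0,0.01]$. For all $d,s\ge1$ and $\gamma\in(0,1/2]$ with $200\gamma^2s\le d$, and all $B>0$,*

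$$\eta_D(B)=\Theta\Big(\frac{\gamma\sqrt s}{d}\min\{\sqrt B,\ \ln(e+B),\ \sqrt s,\ \sqrt d\}\Big),$$

$$\eta_P(B)=\Theta\Big(\frac{\gamma\sqrt s}{d}\min\{\sqrt s,\ \sqrt d\}\Big).$$

*The constants depend only on $\varepsilon$. For $B\ge2$, the same holds when cost is the average number of bits per client in attack-free runs.*

For example, take $\gamma=1/2$ and $s=\lfloor d/50\rfloor$, with $d$ large. A probabilistic guarantee then tolerates a constant fraction of malicious clients at one bit each. For $B\ge1$,

$$\eta_D(B)=\Theta\big(\min\{1,\ \ln(e+B)/\sqrt d\}\big).$$

Raising the budget from a constant to any polynomial in $d$ gains only a factor of order $\log d$. Tolerating a small constant fraction takes $\exp(\Theta(\sqrt d))$ bits per client.

The result also concerns privacy. Leakage is computed with the target fixed, so it counts only what is revealed about a client's own inputs and label noise. A deterministic guarantee forces disclosure of this information even when the server could learn the target from a vanishing fraction of the clients.

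## VI. Conclusion, Limitations, and Future Work

We determined the minimax trade-off between communication and certified security for VC classes under random label noise, in the regime of Theorem 4. After the first bit, deterministic security is logarithmic in the budget until it saturates. Probabilistic security needs only one bit.

The result has several limitations.

- It is a worst case over classes. The hard class depends on $B$ and has more than $B$ features. Particular classes may admit better trade-offs.
- AuditCert is an information-theoretic construction. We do not bound its running time or the number of clients it needs, and we report no experiments.
- An attacker can trigger the fallback. A server that abstains instead keeps the audit budget, but then guarantees only a correct label or an abstention.
- The certified inputs are the set $\mathcal X_h$ of Lemma 1, outside an event of vanishing probability over benign data and coins. Unlike the certificate of FLCert-D, this event cannot be checked from the transcript alone.

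It remains open to find the trade-off for an unknown input distribution, for agnostic noise, and for heterogeneous clients.

## References

[1] X. Cao, Z. Zhang, J. Jia, N. Z. Gong. FLCert: Provably secure federated learning against poisoning attacks. *IEEE TIFS*, 2022. arXiv:2210.00584.

[2] X. Cao, J. Jia, N. Z. Gong. Provably secure federated learning against malicious clients. *AAAI*, 2021.

[3] H. B. McMahan et al. Communication-efficient learning of deep networks from decentralized data. *AISTATS*, 2017.

[4] E. Bagdasaryan et al. How to backdoor federated learning. *AISTATS*, 2020.

[5] A. Levine, S. Feizi. Deep partition aggregation: Provable defense against general poisoning attacks. *ICLR*, 2021.

[6] J. Jia, X. Cao, N. Z. Gong. Intrinsic certified robustness of bagging against data poisoning attacks. *AAAI*, 2021.

[7] M. Nakada et al. CARVY-FL: Client anticlustering for robust voting in provably secure federated learning. arXiv:2608.28992.

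[8] S. Hanneke, A. Karbasi, M. Mahmoody, I. Mehalel, S. Moran. On optimal learning under targeted data poisoning. *NeurIPS*, 2022.

[9] B. Chornomaz, Y. Koren, S. Moran, T. Waknine. Agnostic learning under targeted poisoning: Optimal rates and the role of randomness. arXiv:2506.03075.

[10] Y. Dagan, V. Feldman. PAC learning with stable and private predictions. *COLT*, 2020.

[11] A. Cheu, A. Smith, J. Ullman. Manipulation attacks in local differential privacy. *IEEE S&P*, 2021.

[12] J. Acharya, Z. Sun, H. Zhang. Robust testing and estimation under manipulation attacks. *ICML*, 2021.

[13] O. Shamir. Fundamental limits of online and distributed algorithms for statistical learning and estimation. *NeurIPS*, 2014.

[14] M. Braverman, A. Garg, T. Ma, H. L. Nguyen, D. P. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. *STOC*, 2016.

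[15] S. Mahloujifar, M. Mahmoody, A. Mohammed. Universal multi-party poisoning attacks. *ICML*, 2019.

[16] K. Marton. A simple proof of the blowing-up lemma. *IEEE Trans. Inf. Theory*, 1986.

[17] O. Etesami, S. Mahloujifar, M. Mahmoody. Computational concentration of measure: Optimal bounds, reductions, and more. *SODA*, 2020.

[18] I. Haitner, Y. Karidi-Heller. A tight lower bound on adaptively secure full-information coin flip. *FOCS*, 2020.

[19] Y. Efron. Settling the round complexity of Byzantine agreement against a full-information, adaptive adversary. arXiv:2607.14413.

[20] J. Cohen, E. Rosenfeld, J. Z. Kolter. Certified adversarial robustness via randomized smoothing. *ICML*, 2019.

[21] D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory A*, 1995.

[22] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1980–81.

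[23] Y. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.*, 1985.

[24] M. Qiao, G. Valiant. Learning discrete distributions from untrusted batches. *ITCS*, 2018.

[25] R. Kotla et al. Zyzzyva: Speculative Byzantine fault tolerance. *SOSP*, 2007.

## Appendix

### Proof of Theorem 1

Say that $h,w\in H$ *conflict* if $|\varphi_x(h)-\varphi_x(w)|\ge1/2$ for some $x$. Throughout, $\Delta=h-w$ and $\tau=\beta\|\Delta\|_1$.

**Lemma 1.** *(a) The set $\mathcal X_h=\{x:h(x)\varphi_x(h)\ge1/2\}$ has measure at least $1-\varepsilon/2$. If $w$ does not conflict with $h$, then $F_w=h$ on $\mathcal X_h$.*

*(b) For every $x$ there is a function $\psi=\beta\sum_{g\in\mathcal G}c(g)g$ such that*

$$\langle\psi,\Delta\rangle=\varphi_x(h)-\varphi_x(w),\qquad \|\psi\|^2\le\beta,\qquad \sum_g|c(g)|\le1,\qquad |c(g)|\le2e^{2\tau}\pi_w(g).$$

*In particular, conflicting pairs have $\tau\ge1/2$.*

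*Proof.* (a) Let $\Lambda=\ln|\mathcal G|$, and let $g^*\in\mathcal G$ be closest to $h$. Under exponential weights, the mean exponent is at least the largest exponent minus $\Lambda$. Also $\mathbb E\max_g\langle g,\Gamma\rangle\le\sqrt{2\Lambda}$. Hence

$$\beta\,\mathbb E_{g\sim\pi_h}\langle g,h\rangle+\sqrt{2\beta\Lambda}\ \ge\ \beta\langle g^*,h\rangle-\Lambda .$$

Since $\langle g,h\rangle=1-2\mu(g\ne h)$,

$$\mathbb E_{g\sim\pi_h}\,\mu(g\ne h)\le\frac{\varepsilon}{16}+\frac{\Lambda}{2\beta}+\sqrt{\frac{\Lambda}{2\beta}}\le\frac\varepsilon8 .$$

Outside $\mathcal X_h$, more than a quarter of the weight votes incorrectly. Markov's inequality gives the measure bound. The second claim follows from the definition of conflict.

(b) Let $\psi$ be the average of the $L_2(\mu)$ gradient $\nabla\varphi_x(u)$ over the segment from $w$ to $h$. This gives the first identity. With $\bar g=\sum_g\pi_{u,\Gamma}(g)g(x)$, differentiation yields

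$$\nabla\varphi_x(u)=\beta\,\mathbb E_\Gamma\sum_g\pi_{u,\Gamma}(g)\big(g(x)-\bar g\big)g .$$

This defines $c$. A sign-valued variable has mean absolute deviation at most $1$, so $\sum_g|c(g)|\le1$.

Along the segment each exponent changes by at most $\tau$. Thus $\pi_{u,\Gamma}\le e^{2\tau}\pi_{w,\Gamma}$, which gives the bound on $|c(g)|$.

Next, $\varphi_x(u)=\mathbb E\,\Phi(\sqrt\beta u+\Gamma)$ for a smooth $\Phi$ with $|\Phi|\le1$. By Gaussian integration by parts, its derivative in a unit direction $f$ is $\sqrt\beta\,\mathbb E[\Phi(\sqrt\beta u+\Gamma)\langle\Gamma,f\rangle]$. This is at most $\sqrt\beta$ in absolute value, so $\|\psi\|^2\le\beta$.

Finally, $\|\psi\|_\infty\le\beta$ gives $|\langle\psi,\Delta\rangle|\le\tau$. ∎

**Lemma 2.** *Suppose that $f:\mathcal X\to\mathbb R$ satisfies*

$$s\|f\|^2\le\tfrac15,\qquad \gamma s|\langle f,\Delta\rangle|\le\tfrac14,\qquad \langle f^2,|\Delta|\rangle\le\tfrac12|\langle f,\Delta\rangle| .$$

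*Then $|\mathbb E_{P_h}e_f-\mathbb E_{P_w}e_f|\ge\gamma s|\langle f,\Delta\rangle|/4$.*

*Proof.* Let $\chi_h$ and $\chi_w$ be the means of $\exp(\mathrm if(x)(y-\gamma w(x)))$ for one example under the two targets. The expectations in the lemma are $\chi_h^s$ and $\chi_w^s$.

We use $|e^{\mathrm ia}-1-\mathrm ia|\le a^2/2$ and $|y-\gamma w(x)|\le3/2$. They show that both $|\chi_h-1|$ and $|\chi_w-1|$ are at most

$$\tfrac98\|f\|^2+\gamma|\langle f,\Delta\rangle|\le\frac1{2s}.$$

Both numbers lie in the unit disc. Hence each product $\chi_h^j\chi_w^{s-1-j}$ is within $1/2$ of $1$ and has real part at least $1/2$. Factoring gives $|\chi_h^s-\chi_w^s|\ge\frac s2|\chi_h-\chi_w|$.

Moreover,

$$\chi_h-\chi_w=\frac\gamma2\,\mathbb E_\mu\Big[\Delta\big(e^{\mathrm if(1-\gamma w)}-e^{\mathrm if(-1-\gamma w)}\big)\Big].$$

By the same Taylor bound, this is within $\gamma\langle f^2,|\Delta|\rangle$ of $\mathrm i\gamma\langle f,\Delta\rangle$. The third hypothesis completes the proof. ∎

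**Lemma 3.** *There is $c_\varepsilon>0$, depending only on $\varepsilon$, such that every conflicting pair satisfies*

$$\mathrm{TV}(P_h,P_w)\ \ge\ \mathrm{TV}(W_wP_h,W_wP_w)\ \ge\ c_\varepsilon\frac{\gamma\sqrt s}{d}G(B).$$

*Proof.* The first inequality is data processing.

*The accuracy bit.* A label agrees with $w$ with probability $p=(1+\gamma)/2$ under $w$, and with probability $p-\gamma\|\Delta\|_1/2$ under $h$. Both lie in $[1/4,3/4]$.

Let $k=\lfloor(s-1)p\rfloor$. The derivative of $\Pr[\mathrm{Bin}(s,p')>k]$ in $p'$ is $s\Pr[\mathrm{Bin}(s-1,p')=k]$. It is nonnegative. By Stirling's formula it is $\Omega(\sqrt s)$ when $p'\in[1/4,3/4]$ and $|p'-p|\le1/\sqrt s$. The bit therefore has TV distance

$$\Omega\big(\min\{1,\ \gamma\sqrt s\,\tau/\beta\}\big).\tag{1}$$

If $B<2e^{C_0}$, flipping the bit multiplies (1) by $\lambda=\Omega(G(B))$. The claim follows from $\tau\ge1/2$ and $\beta=Kd$.

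Now let $B\ge2e^{C_0}$. Then $t=\Omega(G(B))$ and $1\le t\le\min\{\sqrt s,\sqrt\beta\}$. Also $\gamma\sqrt s\,t/\beta\le1$. If $\tau\ge t$, then (1) suffices. Assume from now on that $\tau<t$.

*The phase sketch.* Take $\psi$ from Lemma 1 at an input witnessing the conflict, so that $1/2\le|\langle\psi,\Delta\rangle|\le2$. For the analysis only, draw independent signs $\sigma_l$ with

$$\mathbb E[\sigma_l\mid g_l]=\frac{c(g_l)}{A\,\pi_w(g_l)}\in[-1,1].$$

Put $f=\omega\sum_l\sigma_lg_l$. Then $\mathbb Ef=\psi/L$. At every input, the error $\zeta=f-\psi/L$ satisfies

$$\mathbb E\zeta^2\le J\omega^2\le\nu^2,\qquad\text{where }\ \nu=\frac{\beta}{8tL}=\frac1{512\sqrt s}.$$

By Markov's inequality, with probability at least $1/2$ we have both

$$\|\zeta\|^2\le4\nu^2\qquad\text{and}\qquad\langle\zeta^2,|\Delta|\rangle\le4\nu^2\|\Delta\|_1 .$$

Thus, with probability at least $1/2$ over the seed, some choice of signs satisfies both bounds. Fix such a seed and such signs.

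Cauchy–Schwarz and $\|\Delta\|_1\le t/\beta$ give $|\langle\zeta,\Delta\rangle|\le2\nu\|\Delta\|_1\le1/(4L)$. Hence

$$\frac1{4L}\le|\langle f,\Delta\rangle|\le\frac3L .$$

The hypotheses of Lemma 2 hold, since

$$s\|f\|^2\le\frac{2s\beta}{L^2}+8s\nu^2=\frac{2t^2}{64^2\beta}+\frac8{512^2}\le\frac15,$$

$$\gamma s|\langle f,\Delta\rangle|\le\frac{3\gamma\sqrt s\,t}{64\beta}\le\frac14,$$

$$\langle f^2,|\Delta|\rangle\le\frac{4\beta}{L^2}+\frac{8\nu^2t}{\beta}\le\frac{5\beta}{L^2}=\frac{5t}{64\sqrt s}\cdot\frac1L\le\frac1{8L}.$$

The statistic $\prod_lZ_l^{\sigma_l}$ has modulus $1$. Its mean given $D$ is $\cos(\pi/\kappa)^Je_f(D)$, and $\cos(\pi/\kappa)^J\ge1-\pi^2/32\ge1/2$. By Lemma 2, its means under the two targets differ by at least $\gamma s/(32L)$.

The replies for this seed therefore have TV distance at least $\gamma s/(64L)$. Averaging over seeds gives at least $\gamma s/(128L)=\Omega(\gamma\sqrt s\,t/\beta)$. ∎

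*Security.* Draw the audit seeds and coins for all $w\in H$ in advance. All alphabets are finite. Hence, with probability $1-o(1)$ as $n\to\infty$, both of the following hold:

- The empirical law of the true datasets is within $\delta/8$ of $P_h$.
- For every $w$, the empirical law of the honest records is within $\delta/8$ of $W_wP_h$.

Fix such an outcome. A coalition of at most $\delta n/4$ clients moves each empirical law by at most $\delta/4$.

If step 2 accepts $w$, then $\mathrm{TV}(W_wP_h,W_wP_w)\le5\delta/8$. If step 3 selects $w$, then $\mathrm{TV}(P_h,P_w)\le3\delta/4$. By Lemma 3, $w$ does not conflict with $h$ in either case. By Lemma 1, no such coalition breaks any input of $\mathcal X_h$. The certified accuracy is thus at least $1-\varepsilon/2-o(1)$.

*Cost.* Distinct targets have distinct laws $P_h$. Without an attack, step 1 therefore returns $h$ and step 2 accepts with probability $1-o(1)$. Datasets have bounded length, so steps 1 and 3 cost $o(1)$ bits per client on average.

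The full audit takes at most $B/2$ bits. The flipped bit leaks at most $\lambda^2\le B/2$ nats, because its conditional law has $\chi^2$ divergence $\lambda^2$ from a fair bit. The chain rule gives leakage at most $B/2+o(1)$. The average number of bits is at most $\max\{1,B/2\}+o(1)$. ∎

### Proof of Theorem 2

We first give a general attack. Let $P_i$ and $Q_i$ be two laws for the dataset of client $i$, with the same support. Let $\mathbb Q$ denote an attack-free run with independent datasets $D_i\sim Q_i$.

**Lemma 4.** *When the true datasets are independent with laws $P_i$, there is a randomized attack whose transcript has exactly its law under $\mathbb Q$, and which has the following property. Fix $i$, and suppose that $\ell=P_i/Q_i$ is a function of two statistics $(U,Y)$ of $D_i$. Put $\bar\ell=\mathbb E[\ell\mid U]$. Then*

$$\Pr[i\text{ is corrupted}]\le4\|\bar\ell-1\|_2+8\|\ell-\bar\ell\|_4\sqrt{\mathsf I(Y;V\mid U)}.$$

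*The conditional expectation, norms and information are computed under $\mathbb Q$.*

*Proof.* For a transcript prefix $v$, let $z_i(v,D)$ be the probability that client $i$, holding $D$, sends its own messages in $v$ when shown the rest of $v$. In an attack-free run,

$$\Pr[v\mid D_1,\dots,D_n]=\Pr[\text{seed}]\prod_iz_i(v,D_i).\tag{2}$$

Put $P_i(v)=\mathbb E_{P_i}z_i(v,D)$, and define $Q_i(v)$ likewise. If $i$ speaks after $v$, its next message has law $p(a)=P_i(va)/P_i(v)$ under $P_i$, and law $q(a)=Q_i(va)/Q_i(v)$ under $Q_i$.

*The attack.* Keep numbers $\alpha_i$, initially $1$. When client $i$ speaks:

1. If it is benign and prepares message $a$, let the message pass with probability $\min\{1,q(a)/(\alpha_ip(a))\}$. Otherwise corrupt the client.
2. If it was corrupted now or earlier, send a message drawn proportionally to $(q-\alpha_ip)_+$.
3. If $a$ is the message actually sent, replace $\alpha_i$ by $\min\{1,\alpha_ip(a)/q(a)\}$.

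Call a client's status, dataset and coins its *state*. We claim that, given the transcript:

- The states of the clients are independent.
- Client $i$ is benign with probability $\alpha_i$.
- Given that it is benign, its dataset and coins have their prior law conditioned on producing its messages.

We argue by induction on the turns. A turn involves only the transcript and the speaker's state, so it preserves independence and the other clients' laws.

The speaker sends $a$ and stays benign with probability $\min\{\alpha_ip(a),q(a)\}$. The remaining probability is $\sum_a(q(a)-\alpha_ip(a))_+$, and step 2 distributes it according to these summands. So the message has law $q$, and Bayes' rule gives the update in step 3. The decision to pass depends only on the transcript and the message, which preserves the third property.

This proves the claim and shows that the transcript has the required law.

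*The corruption probability.* Let $R_j=P_i(v)/Q_i(v)$, where $v$ is the prefix after $j$ turns. Thus $R_0=1$. Write $R$ for the final value and $R^*$ for the maximum. The recursion gives the final value $\alpha_i=R/R^*$.

Let $\mathbb P$ be the attack-free run in which only client $i$ has its law changed from $Q_i$ to $P_i$. By (2), its transcript has density $R$ with respect to $\mathbb Q$. Hence

$$\Pr[i\text{ is corrupted}]=1-\mathbb E_{\mathbb Q}\frac{R}{R^*}=\mathbb E_{\mathbb P}\Big[1-\frac1{R^*}\Big]=\int_0^1\mathbb P(E_\theta)\,d\theta,$$

where $E_\theta=\{R^*\ge1/(1-\theta)\}$. Splitting $E_\theta$ according to the first prefix that reaches the threshold gives

$$\mathbb Q(E_\theta)\le(1-\theta)\,\mathbb P(E_\theta).\tag{3}$$

*The information bound.* For any transcript event $E$,

$$\mathbb P(E)-\mathbb Q(E)=\mathbb E[(\bar\ell-1)\mathbf 1_E]+\mathbb E[(\ell-\bar\ell)\mathbf 1_E].$$

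The first term is at most $\|\bar\ell-1\|_2\,\mathbb Q(E)^{1/2}$.

For the second, let $\mathcal J$ be the law of $(U,Y,V)$ under $\mathbb Q$. Obtain $\mathcal J'$ by resampling $Y$ given $U$. The function $\phi=(\ell-\bar\ell)\mathbf 1_E$ has mean zero under $\mathcal J'$. Under either law, Cauchy–Schwarz gives $\mathbb E\phi^2\le\|\ell-\bar\ell\|_4^2\,\mathbb Q(E)^{1/2}$. Also

$$\sum\big(\sqrt{\mathcal J}-\sqrt{\mathcal J'}\big)^2\le\mathrm{KL}(\mathcal J\|\mathcal J')=\mathsf I(Y;V\mid U).$$

Write $\mathcal J-\mathcal J'=(\sqrt{\mathcal J}-\sqrt{\mathcal J'})(\sqrt{\mathcal J}+\sqrt{\mathcal J'})$ and apply Cauchy–Schwarz once more. Altogether,

$$\mathbb P(E)-\mathbb Q(E)\le b\,\mathbb Q(E)^{1/4},\qquad b=\|\bar\ell-1\|_2+2\|\ell-\bar\ell\|_4\sqrt{\mathsf I(Y;V\mid U)} .$$

With (3), this yields $\theta\,\mathbb P(E_\theta)\le b\,\mathbb P(E_\theta)^{1/4}$. So $\mathbb P(E_\theta)\le\min\{1,(b/\theta)^{4/3}\}$, whose integral is at most $4b$. ∎

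If the attack corrupts at most $m$ clients and $x$ is misclassified, then a coalition of at most $m$ clients breaks $x$. We combine this observation with three facts.

**Moments.** Let $\rho_1,\dots,\rho_N$ be independent, with mean $1$ and $|\rho_j-1|\le4\gamma$. Then

$$\Big\|\prod_{j\le N}\rho_j-1\Big\|_4^2\le(1+64\gamma^2)^N-1.\tag{4}$$

Indeed, if $\mathbb E[X'\mid X]=0$, expanding the fourth power and using $4XX'^3\le2X^2X'^2+2X'^4$ gives $\|X+X'\|_4^2\le\|X\|_4^2+4\|X'\|_4^2$. Apply this inductively to the partial products, and then to the partial products minus $1$.

In particular, (4) applies to $\rho_j=(1-\gamma\xi_j)/(1+\gamma\xi_j)$. This is the likelihood ratio for reversing the target's label on an example with noise $\xi_j$.

**Conditioning.** Suppose that a statistic $N_i$ of client $i$'s pair $(U,Y)$ has the same law under $P_i$ and $Q_i$. We may apply Lemma 4 conditionally on $N_1,\dots,N_n$, and the unconditional transcript still has its law under $\mathbb Q$.

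By (2), the datasets are independent given $V$. The conditional information term therefore averages to $\mathsf I(Y;V\mid U,N_i)\le\mathsf I(Y;V\mid U)$.

**Superadditivity.** If statistics $Y_k$ of $D_i$ are independent given $U$, then

$$\sum_k\mathsf I(Y_k;V\mid U)\le\mathsf I(D_i;V).\tag{5}$$

In each part below, $\bar m$ is the expected number of corrupted clients, averaged over the stated choice of attack. We may assume $m\ge1$.

*Part (a).* Choose the target $h\in\{\pm1\}^d$ and the test point $k$ uniformly. Let $w$ be $h$ with its label at $k$ reversed, so that $w$ is uniform and independent of $k$. Attack with $P_i=P_h$ and $Q_i=P_w$.

Let $U$ be a client's inputs, let $Y_k$ be its labels at $k$, and let $N\sim\mathrm{Bin}(s,1/d)$ be their number. Condition on these counts for all clients. Then $\bar\ell=1$. Lemma 4, (4) and Cauchy–Schwarz over the counts bound the client's corruption probability by

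$$8\sqrt{e^{64\gamma^2s/d}-1}\ \sqrt{\mathsf I(Y_k;V\mid U)}\le70\gamma\sqrt{s/d}\ \sqrt{\mathsf I(Y_k;V\mid U)} .$$

Averaging over $k$ and the clients, and using (5), gives $\bar m\le70n\gamma\sqrt{sB}/d$.

The attacked run outputs $w(k)\ne h(k)$ with probability at least $0.99$. By Markov's inequality, $0.01\ge0.99-\bar m/m$. Hence $m\le2\bar m$.

*Part (b).* Let $h_S(x)=+1$ exactly when a feature in $S$ is active. Choose a uniform set $T$ of size $r-1$ and a uniform $k\notin T$. Let the target be $h_S$ for $S=T\cup\{k\}$, and attack with $Q_i=P_{h_T}$.

Let $U$ consist of a client's labels and its features in $T$. Let $Y_k\subseteq[s]$ be the set of its examples in which feature $k$ is active. Under $\mathbb Q$, the sets $Y_k$ for $k\notin T$ are independent of each other and of $U$. The likelihood ratio is

$$\ell=\prod_{j\in Y_k}\rho_j',$$

where $\rho'_j=\rho_j$ if example $j$ has no active feature in $T$, and $\rho'_j=1$ otherwise. The $\rho_j'$ are functions of $U$ and satisfy the hypotheses of (4).

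Condition, for all clients, on the count $N=|Y_k|\sim\mathrm{Bin}(s,1/r)$. Then $Y_k$ is a uniform $N$-subset. For an independent copy $Y_k'$,

$$\mathbb E\bar\ell^{\,2}\le\mathbb E(1+16\gamma^2)^{|Y_k\cap Y_k'|}\le\sum_j\binom Nj\Big(\frac{16\gamma^2N}{s}\Big)^j\le e^{16\gamma^2N^2/s}.$$

A probability is at most $1$, and $\min\{1,4\sqrt{e^a-1}\}\le6\sqrt a$ for $a\ge0$. So the first term of Lemma 4 may be replaced by $24\gamma N/\sqrt s$.

For the second term, use $\|\ell-\bar\ell\|_4\le2\|\ell-1\|_4$ and (4). Averaging over the counts bounds the corruption probability by

$$\frac{24\gamma\sqrt s}{r}+16\sqrt{e^{64\gamma^2s/r}-1}\ \sqrt{\mathsf I(Y_k;V\mid U)} .$$

There are at least $M/2$ choices of $k$. By (5) and $e^a-1\le ae^a$,

$$\bar m\le n\,\frac{\gamma\sqrt s}{r}\Big(24+182\,e^{32\gamma^2s/r}\sqrt{\frac{rB}{M}}\Big).$$

It remains to compare $m$ with $\bar m$. Draw a uniform $r$-set $S$ and $x\sim\mu$. If exactly one feature $k\in S$ is active in $x$, launch the attack with $T=S\setminus\{k\}$. This happens with probability $(1-1/r)^{r-1}\ge1/e$, and the correct label is then $+1$. The probability of launching the attack and exceeding $m$ corruptions is at most $\bar m/m$.

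Let $\mathrm{err}_T(x)$ be the attack-free probability of an error at $x$ when the target is $h_T$. Its mean is at most $0.01$. The probability of launching the attack and obtaining $F(x)=+1$ is at most

$$\mathbb E_{T,x}\big[\Psi_T(x)\,\mathrm{err}_T(x)\big],\qquad \Psi_T(x)=\frac r{M-r+1}\sum_{k\notin T}x_k .$$

The variable $\Psi_T$ has mean $1$ and variance at most $1$. By Cauchy–Schwarz, this probability is at most $\sqrt{0.02}$. Therefore

$$0.01\ge\frac1e-\sqrt{0.02}-\frac{\bar m}{m},$$

and $m\le5\bar m$.

*Part (c).* Choose the target coordinate $k$ uniformly. Let $Q_i$ have uniform labels that are independent of the inputs. The cap on bits holds in every run, so $\mathsf I(D_i;V)\le B$ under $\mathbb Q$.

Let $U$ be the labels and $Y_k$ the $k$-th feature column. Then $\ell=\prod_j(1+\gamma y_jx_{j,k})$ and $\bar\ell=1$. Lemma 4, (4) and (5) give

$$\bar m\le8ne^{32\gamma^2s}\sqrt{B/2^d}\le8n\sqrt B\,2^{-d/4}.$$

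The attacked classifier is independent of $k$. Its average accuracy is at most

$$\tfrac12+\tfrac12\,\mathbb E\Big|2^{-d}\sum_kx_k\Big|\le\tfrac12+\tfrac12\,2^{-d/2}<0.86 .$$

Hence $0.01\ge0.14-\bar m/m$, and $m\le8\bar m$. ∎

### Proof of Theorem 3

*Part (a).* Apply Lemma 3 with a budget so large that $G=\min\{\sqrt s,\sqrt d\}$. Conflicting pairs then satisfy $\mathrm{TV}(P_h,P_w)\ge\delta_0:=c_\varepsilon\eta_0$.

The server polls each client independently with probability $\min\{1,B\}$. It assigns each polled client a uniform pair $(g,g')\in H^2$. The client reports whether $P_g(D_i)>P_{g'}(D_i)$. The leakage is at most $B$.

The server selects the $w$ that minimizes the largest difference between the reported frequencies and their probabilities under $P_w$. It outputs $F_w$.

Fix a coalition of at most $\delta_0n/4$ clients. With probability $1-o(1)$, uniformly in the choice of coalition, its share of the clients assigned to each pair is at most $\delta_0/4+o(1)$. With the same probability, every frequency is then within $\delta_0/4+o(1)$ of its value under $P_h$, whatever the coalition sends.

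The set assigned to the pair $(h,w)$ attains $\mathrm{TV}(P_h,P_w)$. So this distance is at most $\delta_0/2+o(1)$, and $w$ does not conflict with $h$. Lemma 1 completes the proof.

*Part (b).* We use the standard mixture argument, as in [24]. Let $h$ and $w$ differ only at the point $k$, and put $\theta=\mathrm{TV}(P_h,P_w)$. Subadditivity gives $\theta\le\gamma s/d$. Pinsker's inequality gives $\theta\le\gamma\sqrt{2s/d}$. Thus $\theta\le\sqrt2\,\eta_0$.

Corrupt each client in advance, independently with probability $\theta/(1+\theta)$. Under target $h$, corrupted clients follow the protocol on fake datasets drawn from $(P_w-P_h)_+/\theta$. Under target $w$, exchange the roles. In both cases the datasets in use are i.i.d. with law $\max\{P_h,P_w\}/(1+\theta)$, so the two error probabilities at $k$ sum to $1$.

The coalition has more than $m$ members with probability at most $n\theta/m$. Averaging over $h$ and $k$ gives $0.01\ge1/2-n\theta/m$. Hence $m\le3n\theta\le5\eta_0n$. ∎

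### Proof of Theorem 4

Theorem 3 gives the claim for $\eta_P$. Theorem 1 gives the lower bound on $\eta_D$.

For the upper bound, Theorem 2(a) gives the term $\sqrt B$. Theorem 3(b) gives the terms $\sqrt s$ and $\sqrt d$, since $\eta_D\le\eta_P$.

It remains to obtain the term $t=\ln(e+B)$. If $d<16t$, then $\sqrt d<16t$, and the bound already proved suffices. Otherwise set

$$r=\Big\lfloor\frac d{8t}\Big\rfloor\ge2,\qquad M=r\Big\lceil e^{\,t+64\gamma^2s/r}\Big\rceil\ge2r .$$

The class in Theorem 2(b) has at most $(eM/r)^r$ members. Its VC dimension is therefore at most

$$r\log_2\frac{eM}{r}\le\frac{2.7\,tr+64\gamma^2s}{\ln2}\le\frac{0.34d+0.32d}{\ln2}\le d .$$

Our choice of $M$ gives $e^{32\gamma^2s/r}\sqrt{rB/M}\le1$. Since $r\ge d/(16t)$, Theorem 2(b) yields

$$\eta_D(B)\le\frac{2C\gamma\sqrt s}{r}\le32C\,\frac{\gamma\sqrt s}{d}\ln(e+B).$$

Finally, leakage is at most the average number of bits, so the upper bounds also hold for bit budgets. For $B\ge2$, the protocols of Theorems 1 and 3 meet the bit budget as well. ∎
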